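\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathbb{V}_h}
\newcommand{\R}{\mathcal{R}_h}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\allowdisplaybreaks

\title{A short proof of the optimal error estimates for the stochastic
parabolic optimal control problem with integral state constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Wang, Shen and Liu on the implicit Euler
and linear finite element discretization of an optimal control problem for the
stochastic heat equation with additive noise and an integral state constraint.
The hypotheses are theirs: the data take values in $H^2\cap H_0^1$, the desired
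state and the diffusion coefficient are approximated to first order by their
values at the time nodes, and the finite element space satisfies the standard
Ritz projection estimate. For small mesh size $h$ and any time step $\tau$, the
strong errors of control, state and adjoint state at the nodes, and the error of
the multiplier, are $O(h^2+\tau)$. The errors in the discrete $L^2(0,T;H_0^1)$
norm are $O(h+\tau)$. One estimate for the homogeneous deterministic heat
equation, which we prove, gives the consistency and the stability of both the
forward and the backward scheme. A few lines of Hilbert space algebra then treat
the coupling and the constraint.
\end{abstract}

\noindent\textbf{Keywords:} stochastic parabolic optimal control, integral state
constraint, mild solution, finite element method, a priori error estimate

\noindent\textbf{MSC Classification:} 49J20, 65M60, 93E20

\section{Introduction}
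Fix $T>0$ and a bounded domain $\D\subset\mathbb{R}^d$, $d\le3$, with smooth
boundary. Let $W$ be a real Brownian motion on a complete probability space,
with augmented natural filtration $\mathbb{F}=\{\mathcal{F}_t\}$. Write
$\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H=L^2(\D)$,
and $\Delta$ for the Dirichlet Laplacian. Given $\alpha>0$ and
$\delta\in\mathbb{R}$, the stochastic optimal control problem (SOCP) studied
here is
\begin{equation}\label{cost}
\min_{U\in L^2_{\mathbb{F}}(\Omega;L^2(0,T;H))}\
\frac12\int_0^T\E\big[\|X(t)-X_d(t)\|^2+\alpha\|U(t)\|^2\big]\,dt
\end{equation}
subject to the state equation
\begin{equation}\label{state}
dX(t)=[\Delta X(t)+U(t)]\,dt+\sigma(t)\,dW_t,\qquad X(0)=X_0,
\end{equation}
and the integral state constraint
\begin{equation}\label{constraint}
G:=\int_0^T\E(1,X(t))\,dt-\delta\le0 .
\end{equation}
The desired state $X_d$ and the diffusion coefficient $\sigma$ are given adapted
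processes.

The optimality conditions of such problems are forward-backward stochastic
partial differential equations (FBSPDEs). Without a state constraint, their
discretization was analyzed in space by Dunst and Prohl \cite{DP}, and in space
and time by Prohl and Wang \cite{PW21}. In \cite{PW24} the order $h^2+\tau$ is
reached for additive noise with the help of a Riccati equation. Multiplicative
noise and boundary control are treated in \cite{Li} and \cite{ZL}. For
deterministic problems with an integral state constraint, see \cite{LYYM,ZSC}.

For SOCP \eqref{cost}--\eqref{constraint}, the optimal error estimates are the
main theorem of Wang, Shen and Liu \cite[Theorem 6]{WSL}, and we know of no other
proof. Their argument starts from the spatially semi-discrete estimates for
forward and backward SPDEs in \cite{PW24}. It continues with energy estimates
for the time error of each equation, stability estimates for each equation, and
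an error analysis of a further parabolic problem that controls the multiplier.

This paper proves the same theorem (Theorem~\ref{main} below) without any of
these results. The proof is short for three reasons.
\begin{enumerate}
\item In mild form, the state and the adjoint state are superpositions of
solutions of the homogeneous heat equation, followed for the adjoint state by a
conditional expectation. One deterministic lemma therefore serves both equations.
\item That lemma allows different continuous and discrete initial values, and it
is stated in a weighted norm that contains both norms of the theorem. It thus
gives consistency and stability, in $L^2$ and in $H_0^1$, at once.
\item The multiplier enters the discrete adjoint equation as the coefficient of
one explicit vector whose norm is bounded below. Its error can be read off from
that equation.
\end{enumerate}
Besides elementary stochastic calculus and eigenfunction expansions, we use only
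the error estimate for the Ritz projection.

The individual tools are known. The maximum norm part of Lemma~\ref{heat} is
essentially the smooth data estimate in Thom\'ee \cite[Theorem 7.8]{Th}, and our
proof uses classical techniques from Chapters 3 and 7 of that book. Transferring
such estimates to SPDEs through the mild form is the method of Yan \cite{Yan} and
Kruse \cite{Kr}. Our treatment of a time-independent source is like that of
\cite[Section 4]{Kr}. Discrete adjoint states are written as conditional
expectations of pathwise solutions in \cite{Li,ZL}. The first order accuracy of
Riemann sums of It\^o processes is the usual reason why Euler schemes have strong
order one for additive noise; see \cite{KP,Wa}. Testing with the control error
and using the sign given by complementarity is done as in \cite{WSL}. Our
contribution is the reduction of the whole theorem to these tools.

Section 2 states the continuous and discrete optimality systems and the
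assumptions. Section 3 contains the error analysis, and Section 4 concludes.

\section{Optimality condition system and space-time discretization}
We first fix notation. Let $A=-\Delta$, with domain
$\dot H^2=H^2(\D)\cap H_0^1(\D)$ and smallest eigenvalue $\lambda_1>0$, and let
$S(t)=e^{-tA}$. For an $H$-valued process $f$, put
$\|f\|_T^2=\E\int_0^T\|f(t)\|^2dt$. For $N\ge1$, let $\tau=T/N$, $t_n=n\tau$,
$I_n=[t_n,t_{n+1})$, $\Delta W_{n+1}=W_{t_{n+1}}-W_{t_n}$ and
$\E_n=\E[\,\cdot\,|\mathcal{F}_{t_n}]$. The letters $C$ and $c$ stand for
positive constants that do not depend on $h$ or $\tau$.

Let $\V\subset H_0^1(\D)$ be the linear finite element space of mesh size
$h\le1$. Let $\Pi_h$ and $\R$ be the $L^2$ projection and the Ritz projection
onto $\V$. Define $A_h:\V\to\V$ by $(A_h\chi,\chi')=(\nabla\chi,\nabla\chi')$,
and put $S_h(t)=e^{-tA_h}$. The definitions give $A_h\R=\Pi_hA$ on $\dot H^2$. By
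the spectral theorem, $S(t)$ and $S_h(t)$ are contractions, and $AS(t)$ and
$A_hS_h(t)$ have norm at most $1/t$. As in \cite{WSL}, the triangulations are
throughout such that the standard estimate
\begin{equation}\label{ritz}
\|v-\R v\|+h\|\nabla(v-\R v)\|\le Ch^2\|Av\|,\qquad v\in\dot H^2,
\end{equation}
holds; see \cite[Theorem 1.1]{Th}. No other property of the mesh is needed. The
assumptions on the data are those of \cite[Theorem 6]{WSL}:
\begin{gather}
X_0\in\dot H^2,\qquad
X_d,\sigma\in L^2_{\mathbb{F}}(\Omega;L^2(0,T;\dot H^2)),\label{A1}\\
\sum_{n=0}^{N-1}\int_{I_n}\E\big[\|X_d(t)-X_d(t_{n+1})\|^2
+\|\sigma(t)-\sigma(t_n)\|^2\big]\,dt\le C\tau^2.\label{A2}
\end{gather}

The theorem compares the solutions of two first-order optimality systems, which
we write with the multiplier conditions in complementarity form. The continuous
system is
\begin{equation}\label{cont}
\left\{\begin{aligned}
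&dX=(-AX+U)\,dt+\sigma\,dW_t,\qquad X(0)=X_0,\\
&dY=\big(AY-(X-X_d+\mu)\big)\,dt+Z\,dW_t,\qquad Y(T)=0,\\
&Y+\alpha U=0,\qquad \mu\ge0,\quad G\le0,\quad \mu G=0.
\end{aligned}\right.
\end{equation}
Here $\mu\in\mathbb{R}$, the processes $X,Y,Z,U$ belong to
$L^2_{\mathbb{F}}(\Omega;L^2(0,T;H))$, and the equations hold in the usual weak
sense. The discrete system is, for $n=0,\dots,N-1$,
\begin{equation}\label{disc}
\left\{\begin{aligned}
&(I+\tau A_h)X^{n+1}=X^n+\tau U^n+\Pi_h\sigma(t_n)\Delta W_{n+1},
\qquad X^0=\Pi_hX_0,\\
&(I+\tau A_h)Y^n=\E_n\big[Y^{n+1}
+\tau\Pi_h\big(X^{n+1}-X_d(t_{n+1})+\mu_{h\tau}\big)\big],\qquad Y^N=U^N=0,\\
&Y^n+\alpha U^n=0,\qquad
\mu_{h\tau}\ge0,\quad G_{h\tau}\le0,\quad\mu_{h\tau}G_{h\tau}=0,
\end{aligned}\right.
\end{equation}
where $G_{h\tau}=\tau\sum_{n=0}^{N-1}\E(1,X^{n+1})-\delta$. The unknowns
$X^n,Y^n,U^n$ are square integrable, $\mathcal{F}_{t_n}$-measurable and
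$\V$-valued. They are the nodal values $X_{h\tau}(t_n)$, $Y_{h\tau}(t_n)$,
$U_{h\tau}(t_n)$ of \cite{WSL}. The process $Z_{h\tau}$ defined there enters
neither these equations nor the error estimates, so we omit it.

Testing \eqref{cont} with the eigenfunctions of $A$ and solving the resulting
scalar equations gives the mild forms
\begin{equation}\label{mild}
\begin{aligned}
X(t)&=S(t)X_0+\int_0^tS(t-s)U(s)\,ds+\int_0^tS(t-s)\sigma(s)\,dW_s,\\
Y(t)&=\E\Big[\int_t^TS(s-t)\big(X(s)-X_d(s)+\mu\big)\,ds\,\Big|\,\mathcal{F}_t\Big].
\end{aligned}
\end{equation}
They yield all the regularity that we need.

\begin{lemma}\label{reg}
Under \eqref{A1}, the norms $\|AX\|_T$ and $\|AU\|_T$ are finite. Moreover,
\[
dX=a\,dt+\sigma\,dW_t,\qquad dU=b\,dt+\zeta\,dW_t\qquad\text{in }H,
\]
with adapted processes satisfying $\|a\|_T+\|b\|_T+\|\zeta\|_T<\infty$.
\end{lemma}

\begin{proof}
On the eigenspace of $A$ for the eigenvalue $\lambda$, the map
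$f\mapsto A\int_0^tS(t-s)f(s)\,ds$ is convolution with $\lambda e^{-\lambda t}$,
whose integral over $t>0$ is $1$. This map and its time reversal are therefore
contractions of $L^2(0,T;H)$. With \eqref{mild}, \eqref{A1}, It\^o's isometry and
Jensen's inequality, this gives $\|AX\|_T+\|AY\|_T<\infty$. Since $U=-Y/\alpha$,
we can take $a=U-AX$, $b=(X-X_d+\mu-AY)/\alpha$ and $\zeta=-Z/\alpha$.
\end{proof}

\section{Optimal error estimates}
Subsection \ref{s31} shows that the exact solution satisfies the discrete
equations up to small residuals. Subsection \ref{s32} bounds the errors by these
residuals.

Unless stated otherwise, the indices $j,k,n$ run over $0,\dots,N-1$. Set
\[
\varepsilon=h^2+\tau,\qquad \kappa=\frac{h^2+\tau}{h+\tau},
\qquad\text{so that}\quad\kappa\le1,\quad\kappa h\le\varepsilon.
\]
For sequences $e=(e_n)$ and $e'=(e'_n)$ of random variables, define
\[
[e,e']=\tau\sum_n\E(e_n,e_n'),\qquad \|e\|_\tau^2=[e,e],\qquad
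\tn{e}^2=\max_n\E\|e_n\|^2+\kappa^2\tau\sum_n\E\|\nabla e_n\|^2 .
\]
Then $\|e\|_\tau\le\sqrt T\,\tn{e}$. The single bound $\tn{e}\le C\varepsilon$
expresses both order $h^2+\tau$ in the maximum norm and order $h+\tau$ in the
energy norm. One Euler step is given by the self-adjoint contraction
$B=(I+\tau A_h)^{-1}\Pi_h$ of $H$.

\subsection{Error estimates of FBSPDEs}\label{s31}
We start with the deterministic estimate on which everything else rests.

\begin{lemma}\label{heat}
For $v\in\dot H^2$, $w\in H$ and $0\le\theta\le\tau$, the sequence
$e_k=S(t_k+\theta)v-B^{k+1}w$ satisfies
\[
\tn{e}\le C\big(\varepsilon\|Av\|+\|v-w\|\big),
\]
with $C$ independent of $v$, $w$ and $\theta$.
\end{lemma}

\begin{proof}
By density, we may assume that $v$ is a finite sum of eigenfunctions of $A$. Put
$\chi=\R v$, so that $\|A_h\chi\|\le\|Av\|$. With $t=t_k+\theta$,
\[
e_k=\big(S(t)v-S_h(t)\chi\big)+\big(S_h(t)-B^{k+1}\big)\chi+B^{k+1}(\chi-w)
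=:e_k^1+e_k^2+e_k^3 .
\]

\textbf{Step 1.} Let $u(t)=S(t)v$, $\xi(t)=\R u(t)-S_h(t)\chi$ and
$\psi=\Pi_h(\R u-u)$. Then $\xi'+A_h\xi=\psi'$ and $\xi(0)=0$. By \eqref{ritz},
$\|\psi(s)\|+s\|\psi'(s)\|\le Ch^2\|Av\|$. Duhamel's formula, integrated by parts
on $(0,t/2)$, reads
\[
\xi(t)=S_h(\tfrac t2)\psi(\tfrac t2)-S_h(t)\psi(0)
-\int_0^{t/2}A_hS_h(t-s)\psi(s)\,ds+\int_{t/2}^tS_h(t-s)\psi'(s)\,ds .
\]
Both integrands are bounded by $Ch^2\|Av\|/t$, so $\|\xi\|\le Ch^2\|Av\|$. Since
$\|A_h\xi\|\le2\|Av\|$, we also have
$\|\nabla\xi\|^2=(A_h\xi,\xi)\le Ch^2\|Av\|^2$. By \eqref{ritz}, $u-\R u$ obeys
the same two bounds. Hence
$\tn{e^1}\le C(h^2+\kappa h)\|Av\|\le C\varepsilon\|Av\|$.

\textbf{Step 2.} For an eigenvalue $\lambda$ of $A_h$, put $z=\tau\lambda$,
$p=e^{-z}$ and $q=1/(1+z)$. Then $1-z\le p\le q$, and so $q-p\le z^2q$. Both
$e^{-\lambda(t_k+\theta)}$ and $q^{k+1}$ lie in $[p^{k+1},q^k]$, so they differ
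by at most $\gamma_k=q^k-p^{k+1}$. Bernoulli's inequality gives $kzq^k\le1$.
Therefore
\[
\gamma_k\le kq^{k-1}(q-p)+p^k(1-p)\le2z,\qquad
\sum_{k=0}^\infty\gamma_k=2+\frac1z-\frac1{1-p}\le2 .
\]
It follows that $\gamma_k^2\le4z^2$ and $\tau\lambda\sum_k\gamma_k^2\le4z^2$.
Expanding $\chi$ in eigenvectors of $A_h$, we get
$\tn{e^2}^2\le8\tau^2\|A_h\chi\|^2\le8\tau^2\|Av\|^2$.

In the same way, $q\le1$ and $z\sum_{k=0}^\infty q^{2k+2}=1/(2+z)\le1$ give
$\tn{e^3}^2\le2\|\chi-w\|^2$. Finally, $\|\chi-w\|\le Ch^2\|Av\|+\|v-w\|$.
\end{proof}

Integrating this lemma covers the three kinds of integral in \eqref{mild}.

\begin{lemma}\label{conv}
Let $f$ and $g$ be processes with $\|Af\|_T+\|g\|_T<\infty$, assumed adapted in
case \eqref{cb}. Each of the sequences
\begin{subequations}
\begin{align}
e_n&=\sum_{j\le n}\int_{I_j}\big[S(t_{n+1}-s)f(s)-B^{n-j+1}g(s)\big]\,ds,
\label{ca}\\
e_n&=\sum_{j\le n}\int_{I_j}\big[S(t_{n+1}-s)f(s)-B^{n-j+1}g(s)\big]\,dW_s,
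\label{cb}\\
e_n&=\E_n\sum_{j\ge n}\int_{I_j}\big[S(s-t_n)f(s)-B^{j-n+1}g(s)\big]\,ds
\label{cc}
\end{align}
\end{subequations}
satisfies $\tn{e}\le C\big(\varepsilon\|Af\|_T+\|f-g\|_T\big)$.
\end{lemma}

\begin{proof}
Let $\Xi_n(s)$ be the integrand, extended by zero to $[0,T]$. The
Cauchy--Schwarz inequality, It\^o's isometry and Jensen's inequality give
$\E\|e_n\|^2\le C\,\E\int_0^T\|\Xi_n(s)\|^2ds$ in all three cases, and the same
holds for the gradients. Hence
\[
\tn{e}^2\le C\,\E\int_0^T\Big(\max_n\|\Xi_n(s)\|^2
+\kappa^2\tau\sum_n\|\nabla\Xi_n(s)\|^2\Big)\,ds .
\]
Fix $\omega$ and $s\in I_j$. The nonzero $\Xi_n(s)$ are the terms $k=|n-j|$ of
the sequence in Lemma~\ref{heat} with $v=f(s)$ and $w=g(s)$. Here
$\theta=t_{j+1}-s$ in \eqref{ca} and \eqref{cb}, and $\theta=s-t_j$ in
\eqref{cc}. The last integrand is thus at most
$C(\varepsilon\|Af(s)\|+\|f(s)-g(s)\|)^2$.
\end{proof}

The discrete forward and backward solution operators are
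\[
(Le)_n=\tau\sum_{j\le n}B^{n-j+1}e_j,\qquad
(L^*e)_n=\tau\,\E_n\sum_{j\ge n}B^{j-n+1}e_j .
\]
Lemma~\ref{conv}, with $f=0$ and $g=e_j$ on $I_j$, shows that they are stable:
\begin{equation}\label{stab}
\tn{Le}+\tn{L^*e}\le C\|e\|_\tau .
\end{equation}
Exchanging the order of summation gives
\begin{equation}\label{adj}
[Le,e']=[e,L^*e']\qquad\text{if each $e_n$ is $\mathcal{F}_{t_n}$-measurable.}
\end{equation}

The multiplier acts through the constant source $1$. This function is not in
$\dot H^2$, so we treat it separately.

\begin{lemma}\label{one}
Let $m=L^*1$ and $\bar m_n=\int_{t_n}^TS(s-t_n)1\,ds$. Then
$\tn{\bar m-m}\le C\varepsilon$. Moreover, there is $h_0>0$ such that
$\|m\|_\tau\ge c$ for all $h\le h_0$ and all $N\ge1$.
\end{lemma}

\begin{proof}
Let $v=A^{-1}1\in\dot H^2$. Since $\Pi_h1=A_h\R v$, we have $\tau B1=(I-B)\R v$,
and the sum defining $m_n$ telescopes. Thus
\[
\bar m_n=v-S(t_{N-n})v,\qquad m_n=\R v-B^{N-n}\R v .
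\]
The first claim follows from \eqref{ritz} and Lemma~\ref{heat} with $w=\R v$ and
$\theta=\tau$.

At least half of the indices $n$ satisfy $t_n\le T/2$. The eigenvalues of $A_h$
are at least $\lambda_1$, so for these $n$ the norm of $B^{N-n}$ is at most
$(1+\lambda_1T/2)^{-1}$. Hence $\|m_n\|\ge c\|\R v\|$ for these $n$. By
\eqref{ritz}, $\|\R v\|\ge\|v\|/2>0$ for small $h$.
\end{proof}

We now collect the nodal values in sequences, taking states at right endpoints:
\[
\begin{aligned}
x_n&=X(t_{n+1}),&\quad y_n&=Y(t_n),&\quad u_n&=U(t_n),&\quad
x^d_n&=X_d(t_{n+1}),\\
x^h_n&=X^{n+1},& y^h_n&=Y^n,& u^h_n&=U^n .
\end{aligned}
\]
Let $x^0_n=B^{n+1}X_0+\sum_{j\le n}B^{n-j+1}\sigma(t_j)\Delta W_{j+1}$ be the
uncontrolled discrete state. Solving the two recursions in \eqref{disc} gives
\begin{equation}\label{opform}
x^h=x^0+Lu^h,\qquad y^h=L^*(x^h-x^d)+\mu_{h\tau}m,\qquad
G_{h\tau}=[1,x^h]-\delta .
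\end{equation}
The exact solution nearly satisfies the same equations.

\begin{theorem}\label{consistency}
Assume \eqref{ritz}--\eqref{A2}. For a solution of \eqref{cont}, define the
residuals $\rho^X,\rho^Y,\rho^G$ by
\begin{equation}\label{res}
x=x^0+Lu+\rho^X,\qquad y=L^*(x-x^d)+\mu m+\rho^Y,\qquad
G=[1,x]-\delta+\rho^G .
\end{equation}
Then $\tn{\rho^X}+\tn{\rho^Y}+|\rho^G|\le C\varepsilon$.
\end{theorem}

\begin{proof}
By Lemma~\ref{reg}, the product rule applies to $(t_{j+1}-s)U(s)$ and
$(s-t_j)X(s)$. It gives
\begin{align}
\tau u_j&=\int_{I_j}\big[U(s)-(t_{j+1}-s)b(s)\big]\,ds
-\int_{I_j}(t_{j+1}-s)\zeta(s)\,dW_s,\label{qU}\\
\tau x_j&=\int_{I_j}\big[X(s)+(s-t_j)a(s)\big]\,ds
+\int_{I_j}(s-t_j)\sigma(s)\,dW_s.\label{qX}
\end{align}
Insert \eqref{qU} into $Lu$ and compare with \eqref{mild}. This shows that
$\rho^X$ is the sum of the sequence $S(t_{n+1})X_0-B^{n+1}X_0$ and of
\begin{itemize}
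\item \eqref{ca} with $f=U$ and $g(s)=U(s)-(t_{j+1}-s)b(s)$ on $I_j$,
\item \eqref{cb} with $f=\sigma$ and $g(s)=\sigma(t_j)-(t_{j+1}-s)\zeta(s)$ on
$I_j$.
\end{itemize}
Next insert \eqref{qX} into $L^*x$. For $j\ge n$ the stochastic integral vanishes
under $\E_n$. Hence $\rho^Y$ is the sum of $\mu(\bar m-m)$ and of
\begin{itemize}
\item \eqref{cc} with $f=X-X_d$ and $g(s)=X(s)+(s-t_j)a(s)-X_d(t_{j+1})$ on
$I_j$.
\end{itemize}
In all three cases, Lemma~\ref{reg}, \eqref{A1} and \eqref{A2} give
$\|Af\|_T\le C$ and $\|f-g\|_T\le C\tau$. Lemmas \ref{heat}--\ref{one} now yield
the bounds for $\rho^X$ and $\rho^Y$. Finally, \eqref{qX} gives
$\rho^G=-\sum_j\int_{I_j}(s-t_j)\,\E(1,a(s))\,ds$, so $|\rho^G|\le C\tau$.
\end{proof}

\subsection{Error estimates of the control problem}\label{s32}
We can now prove \cite[Theorem 6]{WSL}. The time step does not have to be small.

\begin{theorem}\label{main}
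Assume \eqref{ritz}--\eqref{A2}. Let $(X,Y,Z,\mu,U)$ solve \eqref{cont}, and let
$(X^n,Y^n,\mu_{h\tau},U^n)$ solve \eqref{disc}. Then, for $h\le h_0$ with $h_0$
as in Lemma~\ref{one},
\begin{align*}
&\max_{0\le n\le N}\E\|U(t_n)-U^n\|^2+|\mu-\mu_{h\tau}|^2\le C(h^4+\tau^2),\\
&\max_{0\le n\le N}\E\|X(t_n)-X^n\|^2+\max_{0\le n\le N}\E\|Y(t_n)-Y^n\|^2
\le C(h^4+\tau^2),\\
&\tau\sum_{n=0}^{N-1}\E\big[\|\nabla(X(t_{n+1})-X^{n+1})\|^2
+\|\nabla(Y(t_n)-Y^n)\|^2\big]\le C(h^2+\tau^2).
\end{align*}
\end{theorem}

\begin{proof}
Put $e^X=x-x^h$, $e^Y=y-y^h$, $e^U=u-u^h$ and $\nu=\mu-\mu_{h\tau}$. Subtracting
\eqref{opform} from \eqref{res} gives
\begin{equation}\label{err}
e^X=Le^U+\rho^X,\qquad -\alpha e^U=e^Y=L^*e^X+\nu m+\rho^Y .
\end{equation}
By complementarity, $\nu(G-G_{h\tau})=-\mu G_{h\tau}-\mu_{h\tau}G\ge0$. Since
$G-G_{h\tau}=[1,e^X]+\rho^G$, this means
\begin{equation}\label{sign}
-\nu[1,e^X]\le\nu\rho^G .
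\end{equation}

\textbf{Step 1.} We show that $\|e^U\|_\tau+|\nu|\le C\varepsilon$. Solve the
second equation of \eqref{err} for $\nu m$. Lemma~\ref{one}, \eqref{stab} and
Theorem~\ref{consistency} give
\begin{equation}\label{nu}
c|\nu|\le\|\nu m\|_\tau\le C\big(\|e^U\|_\tau+\varepsilon\big).
\end{equation}
Now take the inner product of the same equation with $e^U$. Using \eqref{adj},
$m=L^*1$ and $e^X=Le^U+\rho^X$, we find
\[
\alpha\|e^U\|_\tau^2+\|Le^U\|_\tau^2
=-[\rho^X,Le^U]-[\rho^Y,e^U]+\nu[1,\rho^X]-\nu[1,e^X].
\]
By \eqref{sign}, \eqref{stab} and Theorem~\ref{consistency}, the right-hand side
is at most $C\varepsilon(\|e^U\|_\tau+|\nu|)$. With \eqref{nu} we obtain
$\alpha\|e^U\|_\tau^2\le C\varepsilon(\|e^U\|_\tau+\varepsilon)$. Hence
$\|e^U\|_\tau\le C\varepsilon$, and then $|\nu|\le C\varepsilon$.

\textbf{Step 2.} Apply \eqref{stab} to the two equations of \eqref{err} in turn:
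\[
\tn{e^X}\le C\|e^U\|_\tau+\tn{\rho^X}\le C\varepsilon,\qquad
\alpha\tn{e^U}=\tn{e^Y}\le C\big(\|e^X\|_\tau+|\nu|\big)+\tn{\rho^Y}
\le C\varepsilon .
\]
Since $\varepsilon=h^2+\tau$ and $\varepsilon/\kappa=h+\tau$, these are the stated
bounds, apart from the endpoint values not contained in the sequences. For those,
$\|X_0-\Pi_hX_0\|\le Ch^2$ by \eqref{ritz}, and the errors of $Y$ and $U$ vanish
at $t_N$.
\end{proof}

\begin{remark}
Lemma~\ref{one} respects the fact that $1\notin H_0^1(\D)$. The argument in
\cite{WSL} uses a bound on $\|\nabla\Pi_h(X-X_d+\mu)\|_T$, and it uses
$\varphi_{tt}\in L^2(0,T;H)$ for the solution of $\varphi_t=\Delta\varphi+1$,
$\varphi(0)=0$. Because $1\notin H_0^1(\D)$, the first quantity is unbounded as
$h\to0$ when $\mu>0$, and $\varphi_{tt}=-AS(t)1$ is not square integrable. The
proof above needs neither property.
\end{remark}

\begin{remark}
Suppose that $X_d$ satisfies \eqref{A1} and is an $H$-valued It\^o process with
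square integrable coefficients. Then the condition on $X_d$ in \eqref{A2} can be
dropped: in the proof of Theorem~\ref{consistency}, estimate $\rho^Y$ by using
the analogue of \eqref{qX} for $X-X_d$.
\end{remark}

\section{Conclusion}
Under the hypotheses \eqref{ritz}--\eqref{A2} of \cite{WSL} and for small $h$,
the optimal error estimates for SOCP \eqref{cost}--\eqref{constraint} follow from
one estimate for the homogeneous heat equation, two integrations by parts in
time, and one inner product with the control error. The proof uses no
semi-discrete stochastic problem, no approximation of $Z$, no spatial regularity
beyond $H^2$, no inverse inequality and no Gronwall argument.

\end{document}
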